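# Stabilizing Matching Games to a Unique Payoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge-addition stabilizer gives a matching game a non-empty core, but it may leave the payoffs undetermined. We ask how many edges must be added to an unweighted graph so that the equal split becomes the *only* core payoff, and we show that this number can be computed in polynomial time. For graphs of even order at least six, it is within one of an explicit lower bound derived from the Gallai–Edmonds decomposition. It equals that bound whenever the additive integrality gap of the matching linear program is at least one. The algorithm extends to any prescribed payoff. In contrast, if the core must be a single point but the point is not prescribed, the problem is **NP**-hard.

## 1. INTRODUCTION

In a matching game, the players are the vertices of a graph, each edge is a possible deal of unit value, and each player may take part in one deal. A payoff is in the *core* if it distributes the value of a maximum matching and no coalition can do better alone. Core payoffs are also the stable payoffs of network bargaining [3, 13].

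The core may be empty, and *stabilization* is the problem of repairing this with a small change to the graph. Bock et al. [5] proved that stabilization by edge removal is **NP**-hard. Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [12] gave polynomial-time algorithms for edge addition, vertex addition and vertex removal (for the last, see also [1]). Later work treats changes to edge values [7], weighted graphs [14] and capacities [11]. In all of these, the goal is the existence of a stable outcome.

Existence says little about who receives what. Consider a 5-cycle together with an isolated player. The algorithm of [12] joins that player to the cycle, after which her core payoff can be anything from 0 to 1/2. Further edges can shrink the core, since they provide outside options. This suggests the following question.

> How many edges must be added so that the core is non-empty and every core payoff gives every player exactly 1/2?

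We call a graph with this property *fair*, and a set of new edges that makes a graph fair an *equalizer*. A graph has an equalizer exactly when its order is even and at least four.

**Our Results.**

We define a number $\mu(G)$ that resembles the deficiency in the Tutte–Berge formula, and show that every equalizer has at least $\lceil\mu(G)/2\rceil$ edges (Section 3). For even order at least six, one more edge always suffices. The bound itself is attained if the fractional matching number exceeds the matching number by at least one, and this threshold cannot be lowered (Section 4). These constructions need only matching computations and graph searches.

Our main result is a polynomial-time algorithm for a minimum equalizer in an arbitrary graph (Section 5). To decide whether the extra edge is needed, it searches a neighborhood of one fixed configuration. The degree of the polynomial for this search is large, and we have not tried to reduce it.

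Finally, the equal split can be replaced by any prescribed payoff, while leaving the payoff free makes the problem **NP**-hard (Section 6). See Table 1.

Table 1: Adding the fewest edges to an unweighted graph.

| Requirement on the core | Complexity |
|---|---|
| Non-empty | Poly-time [12] |
| Only the equal split | Poly-time (Theorem 3) |
| Only a prescribed payoff | Poly-time (Theorem 4) |
| Some single payoff | **NP**-hard (Theorem 5) |

**Relation to Graph Augmentation.**

The closest earlier work is by Bérczi, Iwata, Kato and Yamaguchi [4]. Extending the strong connectivity augmentation of Eswaran and Tarjan [9], they make a bipartite graph Dulmage–Mendelsohn irreducible with the fewest edges, and apply this to uniqueness of equilibrium payoffs in a bargaining game. The demand $|S|-|N(S)|+1$ used below appears in their min–max formula. Their graphs stay bipartite, whereas a fair graph is never bipartite.

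Matsuoka and Sato [18] make a bidirected graph strongly connected with at most one arc more than the optimum, and leave the exact optimum open. Their problem resembles the special case of ours in which a perfect matching already exists, though they allow loops and require connectivity. We have to choose the matching as well, and we determine the exact optimum for our problem. Forcing a unique stable outcome has also been studied for stable marriage [6].

Three of our tools are standard. We first fix the degrees of the new edges and then pair up their ends, as Frank [10] does for edge-connectivity. We also use the implication digraph of 2-SAT [2] and Lorea's hyperforests [16].

## 2. PRELIMINARIES

**The Core and Fair Graphs.**

Let $G=(V,E)$ be a simple graph with $n$ vertices. For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$. For a vector $y$, write $y(S)=\sum_{v\in S}y(v)$. A *cover* is a vector $y\in\mathbb R_+^V$ with $y(u)+y(v)\ge1$ for all $uv\in E$. By duality, the minimum of $y(V)$ over covers is the fractional matching number $\nu_f(G)$. Let $\nu(G)$ be the matching number, and put $d(G)=\nu_f(G)-\nu(G)$.

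The core consists of the covers with $y(V)=\nu(G)$ [8]. Hence, for any maximum matching, a core vector sums to one on each matching edge and vanishes on exposed vertices.

The inequality in the next proposition characterizes Pulleyblank's 2-bicritical graphs [19].

PROPOSITION 1. *A graph is fair if and only if it has a perfect matching and $|N(S)|>|S|$ for every non-empty independent set $S$.*

PROOF. The equal split is in the core exactly when a perfect matching exists, so assume that one does. If $S$ violates the inequality, the vector with value 0 on $S$, 1 on $N(S)$ and 1/2 elsewhere is another core vector. Conversely, for any other core vector $y$, the set $S=\{v: y(v)<1/2\}$ is non-empty and independent. Its neighbors have value above 1/2 and so are matched into $S$. Thus $|N(S)|\le|S|$. □

So no equalizer exists if $n$ is odd or $n=2$. For even $n\ge4$ the complete graph is fair, and for $n=4$ it is the only fair graph. **In Sections 3–5 we assume that $n$ is even and $n\ge 6$.**

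**Gallai–Edmonds Decomposition.**

Following the notation of [12], let $B$ consist of the vertices exposed by some maximum matching, let $A=N(B)$, and let $D=V\setminus(A\cup B)$. A *component* will always mean a connected component of $G[B]$, and $\mathrm{comp}(G[B])$ is their number. The singleton components form $B_1$, and $B_3=B\setminus B_1$. The decomposition is computable in polynomial time and has the following properties [17].

(a) For each component $K$ and each $x\in K$, the graph $K-x$ has a perfect matching.

(b) A maximum matching is perfect on $D$. It matches all but one vertex of each component inside that component, and we call the remaining vertex the *base*. It matches every vertex of $A$ to a base.

(c) Each non-empty $A'\subseteq A$ is adjacent to more than $|A'|$ components.

Applying (a) to a neighbor $x$ of $S$ gives one more property.

(d) A non-empty independent subset $S$ of a non-singleton component $K$ has more than $|S|$ neighbors in $K$.

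## 3. A LOWER BOUND

For a non-empty independent set $S$, put
$$p(S)=|S|-|N(S)|+1.$$
A vector $m\in\mathbb Z_+^V$ is *adequate* if

- (A1) some matching of $G$ covers all vertices $v$ with $m(v)=0$, and
- (A2) $m(S)\ge p(S)$ for every non-empty independent set $S$.

The zero vector is adequate exactly when $G$ is fair. Let $\mu(G)$ be the minimum of $m(V)$ over adequate vectors.

To state a formula for $\mu(G)$, let $\mathcal K$ be the family of components other than the isolated vertices of $G$. Take a new symbol $\infty$, and for $K\in\mathcal K$ put
$$h(K)=\begin{cases}N(K)&\text{if }|K|=1,\\ N(K)\cup\{\infty\}&\text{otherwise.}\end{cases}$$
For a subfamily, $h$ denotes the union of these non-empty sets. A family $\mathcal Z\subseteq\mathcal K$ is a *hyperforest* if $|h(\mathcal Z')|>|\mathcal Z'|$ for every non-empty $\mathcal Z'\subseteq\mathcal Z$. A non-empty independent set $S\subseteq D$ is *tight* if $|N(S)|=|S|$, with neighbors taken in $G$.

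THEOREM 1. *Let $\rho$ be the maximum size of a hyperforest, $\iota$ the number of isolated vertices, and $s$ the number of inclusion-minimal tight sets. Then*
$$\mu(G)=\mathrm{comp}(G[B])-\rho+\iota+s. \tag{1}$$
*An adequate vector attaining this value can be found in polynomial time, and every equalizer has at least $\lceil\mu(G)/2\rceil$ edges.*

The last assertion follows from the next lemma.

LEMMA 1. *The degree vector $\deg_F$ of an equalizer $F$ is adequate.*

PROOF. Restricting a perfect matching of $G+F$ to $E$ gives (A1). For (A2), suppose that $F$ has $i$ edges inside $S$ and $j$ edges leaving $S$. Let $S'$ be a maximal subset of $S$ that is independent in $G+F$. Then $|S\setminus S'|\le i$, and Proposition 1 gives
$$|S|-i+1\le|N_{G+F}(S')|\le|N(S)|+i+j.$$
Hence $p(S)\le2i+j=\deg_F(S)$. □

PROOF OF THEOREM 1. Fix a perfect matching of $G[D]$. A non-empty independent set $S\subseteq D$ is tight exactly when all its neighbors are matched into $S$. So a non-empty intersection of tight sets is tight, and the minimal tight sets are disjoint. They can be found by starting from each vertex of $D$ and repeatedly adding the partners of all neighbors.

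Choose any inclusion-maximal hyperforest $\mathcal Z$. This can be done greedily: by Hall's theorem, a family is a hyperforest if and only if, for each $x\in A\cup\{\infty\}$, its sets $h(K)$ have distinct representatives avoiding $x$. Define $m_0$ to be

- 2 on each isolated vertex,
- 1 on one vertex of each $K\in\mathcal K\setminus\mathcal Z$,
- 1 on one vertex of each minimal tight set,

and 0 elsewhere. We show that $m_0$ is adequate and minimum. Since $\mathcal Z$ may be taken of size $\rho$, this proves (1).

*Condition (A1).* The members of $\mathcal Z$ can be matched to distinct vertices of $A$. By (b), augmenting paths turn this into a matching between components and $A$ that covers both $\mathcal Z$ and $A$. By (a) and (b), it extends to a maximum matching $M_0$ of $G$ that exposes only vertices with $m_0>0$.

*Condition (A2).* Let $S$ be non-empty and independent, and put $S_1=S\cap B_1$. By (d), each component $K\not\subseteq S_1$ satisfies $|N(S)\cap K|\ge|S\cap K|$, strictly if $K$ meets $S\cup N(S)$. No component adjacent to $S\cap A$ lies in $S_1$. Also $|N(S)\cap D|\ge|S\cap D|$ and $N(S_1)\subseteq N(S)\cap A$. Summing and using (c), we get
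$$|N(S)|-|S|\ge|N(S_1)|-|S_1|,$$
strictly if $S$ meets $A\cup B_3$.

If $S_1=\emptyset$, it follows that $p(S)\le0$ unless $S$ is tight, and a tight set has $m_0(S)\ge1=p(S)$. Otherwise $p(S)\le p(S_1)$, so we may assume $S\subseteq B_1$. Let $Z$ be the set of vertices of $S$ with $m_0=0$. If $Z\ne\emptyset$, then $|Z|<|N(Z)|\le|N(S)|$, and so $m_0(S)\ge|S|-|Z|\ge p(S)$. If $Z=\emptyset$, then $m_0(S)\ge|S|$. This suffices unless $N(S)=\emptyset$, in which case $m_0(S)=2|S|\ge p(S)$.

*Minimality.* For non-empty $W\subseteq A\cup\{\infty\}$, at most $|W|-1$ members $K$ of $\mathcal Z$ have $h(K)\subseteq W$. Call $W$ *full* if equality holds. The number of such members is supermodular in $W$, so two intersecting full sets have a full union. Thus the maximal full sets are disjoint. By the maximality of $\mathcal Z$, for each $K\in\mathcal K\setminus\mathcal Z$ the set $h(K)$ lies in a maximal full set.

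For each maximal full set $W$ arising in this way, let $U_W$ be the union of all $K\in\mathcal K$ with $h(K)\subseteq W$. If there are $k$ such components, then $m_0(U_W)=k-|W|+1$.

We call the sets $U_W$, the minimal tight sets and the isolated vertices *zones*. The zones are disjoint and contain the support of $m_0$. At most one of them is a set $U_W$ with $\infty\in W$, and we call it *special*. The others are *ordinary*.

An ordinary zone $U$ is independent and satisfies $m_0(U)=p(U)$; for $U=U_W$ this is because $N(U)=W$. The special zone consists of $k$ odd components with at most $|W|-1$ neighbors, so every matching exposes at least $k-|W|+1$ of its vertices. By (A1) and (A2),
$$m(U)\ge m_0(U)\quad\text{for every adequate }m\text{ and every zone }U. \tag{2}$$
Hence $m_0$ is minimum. □

We keep $\mathcal Z$, $m_0$, $M_0$ and the zones fixed from now on.

## 4. UPPER BOUNDS

This section is devoted to the following theorem.

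THEOREM 2. *Let $n\ge6$ be even. An equalizer with at most $\lceil\mu(G)/2\rceil+1$ edges can be found in polynomial time. If $d(G)\ge1$, then one with exactly $\lceil\mu(G)/2\rceil$ edges can be found in polynomial time.*

Both statements are sharp. The 5-cycle with an isolated vertex $z$ has $d=1/2$ and $\mu=3$. An equalizer with two edges would have to join $z$ to two vertices $a,b$ of the cycle. Take the $a$–$b$ path of even length in the cycle. Its vertices at odd distance from $a$ along the path, together with $z$, violate Proposition 1.

### 4.1 Configurations

A *configuration* is a pair $(m,M)$, where $m\in\mathbb Z_+^V$ and $M$ is a matching that covers all vertices with $m=0$. It is adequate if $m$ is. We place $m(v)$ *stubs* at each vertex $v$, and regard them as ends of edges still to be added. One stub at each exposed vertex is *red*, and all other stubs are *blue*. Since $n$ is even, so is the number of red stubs.

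The digraph of the configuration has two nodes $v^0,v^1$ for each vertex $v$, called *complements* of each other. They stand for the payoffs 0 and 1. Its arcs are
$$u^0\to v^1\quad(uv\in E),\qquad u^1\to v^0\quad(uv\in M),$$
with each edge taken in both orders. We write $x\Rightarrow x'$ if $x'$ is reachable from $x$, allowing $x=x'$. Reversing a walk and complementing its nodes gives another walk, its *mirror*.

A *trap* is a non-empty set of nodes that no arc leaves and that contains no complementary pair. By mirroring, the nodes reachable from $x$ form a trap unless $x$ reaches its complement.

A stub $t$ at $v$ has an *exit* $\mathrm{out}(t)$, which is $v^1$ if $t$ is red and $v^0$ if $t$ is blue. The complement of $\mathrm{out}(t)$ is denoted by $\mathrm{in}(t)$.

LEMMA 2. *A configuration is adequate if and only if every trap contains an exit.*

PROOF. Let $C$ be a trap with no exit, and put $S=\{v:v^0\in C\}$. Every $v$ with $v^1\in C$ is covered by $M$ and matched into $S$. So $S$ is non-empty and independent, and $N(S)$ is matched into $S$. As $S$ has no blue stub, $m(S)=|S|-|N(S)|<p(S)$.

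Conversely, let $S$ violate (A2). At least $|S|-|N(S)|$ vertices of $S$ are exposed and carry red stubs. Hence $S$ has no other stubs, and $N(S)$ is matched into $S$. Then $\{v^0:v\in S\}\cup\{v^1:v\in N(S)\}$ is a trap with no exit. □

Write $t\sim t'$ if $\mathrm{in}(t)\Rightarrow\mathrm{out}(t')$. By mirroring, this relation is symmetric. A stub $t$ is *looped* if $t\sim t$. It *hangs on* a stub $t'\ne t$ if $t'$ is the only stub with $t\sim t'$.

We use three operations. The first is to *discard* one of two blue stubs at the same vertex. This preserves adequacy by Lemma 2.

The second is joining. A *link* is a pair $\{t,t'\}$ of stubs of the same color at distinct vertices $u,v$. To *join* it, we delete both stubs and add $uv$ to the graph if it is absent. If the stubs are red, we also add $uv$ to $M$. The digraph keeps all its arcs and receives the *link arcs*
$$\mathrm{out}(t)\to\mathrm{in}(t'),\qquad\mathrm{out}(t')\to\mathrm{in}(t).$$
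For a red link it also receives the reversals of these two arcs.

LEMMA 3. *If neither stub of a link hangs on the other, joining the link preserves adequacy.*

PROOF. Suppose that a trap $C$ of the new digraph contains no exit of a remaining stub. It is also a trap of the old digraph, so it contains, say, $\mathrm{out}(t)$. Then it contains $\mathrm{in}(t')$ and not $\mathrm{out}(t')$. The nodes reachable from $\mathrm{in}(t')$ in the old digraph form a trap inside $C$. This trap contains the exit of some stub, which can only be $t$. So $t'$ hangs on $t$, a contradiction. □

The third operation, *flipping*, is given by the next lemma.

LEMMA 4. *Suppose that $t'$ hangs on $t$ and both have the same color. We can change $M$ so that exactly these two stubs change color, and every other looped stub stays looped.*

PROOF. The nodes reachable from $\mathrm{in}(t')$ form a trap $C$. A directed path from $\mathrm{in}(t')$ to $\mathrm{out}(t)$ lies in $C$, so it uses at most one node of each vertex. It therefore gives an $M$-alternating path $P$ in $G$. The ends of $P$ are exposed if the stubs are red, and its end edges are in $M$ if they are blue. Replace $M$ by $M\triangle P$.

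Let $t''\ne t$ be looped. Since $\mathrm{out}(t'')\notin C$, a walk from $\mathrm{in}(t'')$ to $\mathrm{out}(t'')$ avoids $C$, and so does its mirror. Hence the walk uses no vertex of $P$, and it survives the change. □

### 4.2 Pairing the stubs

An *anchor* is a link whose two stubs are both looped.

LEMMA 5. *Given an adequate configuration $(m,M)$ with an anchor, we can find an equalizer with at most $\lceil m(V)/2\rceil$ edges in polynomial time.*

PROOF. Let $\{t_1,t_2\}$ be the anchor, and call the other stubs *free*. Repeatedly apply the first of the following rules that is applicable.

1. Discard a free blue stub that shares its vertex with another blue stub.
2. Join a link of two free stubs, neither of which hangs on the other.
3. If a free stub $t'$ hangs on a free stub $t$ and both have the color of the anchor, join $\{t,t_1\}$. Take $\{t',t_2\}$ as the new anchor.
4. If a free stub $t'$ hangs on a free stub $t$ and both have the other color, flip them.

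Lemma 3 applies in Rule 3, because $t_1$ is looped and $t\sim t'$. After that join, $t'$ is looped, since
$$\mathrm{in}(t')\Rightarrow\mathrm{out}(t)\to\mathrm{in}(t_1)\Rightarrow\mathrm{out}(t_1)\to\mathrm{in}(t)\Rightarrow\mathrm{out}(t').$$
So every rule preserves adequacy and an anchor. Each rule decreases the number of stubs, provided those not of the anchor's color are counted twice.

At the end there is at most one free stub of each color. By parity, none is red. Join the anchor, which Lemma 3 allows. If no stub remains, the graph is fair.

Otherwise one blue stub remains, say at $u$. The nodes $\mathrm{in}(t_1)$, $\mathrm{out}(t_1)$, $\mathrm{in}(t_2)$, $\mathrm{out}(t_2)$ now lie on a closed walk, so none of them is in a trap. Add the edge $uw$, where $w\ne u$ is a vertex of the anchor. Any trap would contain $u^0$ and hence $w^1$. So no trap exists, and the graph is fair. Every added edge other than $uw$ used up two stubs. □

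PROOF OF THEOREM 2. Start from $(m_0,M_0)$. We first show that at least $2d(G)$ red stubs are looped. By Lemma 5, this proves the second statement.

If $b$ is the base of a non-singleton component $K$, then no trap $C$ contains $b^0$. Otherwise the independent set $\{v\in K:v^0\in C\}$ would have all its neighbors in $K$ matched into it, contrary to (d).

Let $R$ be the set of exposed vertices whose red stubs are not looped. Let $S$ consist of the vertices $v$ with $r^0\Rightarrow v^0$ for some $r\in R$. Exposed vertices are bases, and so are the partners of vertices of $A$. By induction along walks, $S\subseteq B_1$, and $N(S)$ is matched into $S\setminus R$. The cover with value 0 on $S$, 1 on $N(S)$ and 1/2 elsewhere shows that $|R|\le n-2\nu_f(G)$. There are $n-2\nu(G)$ red stubs, so at least $2d(G)$ are looped.

For the first statement, discard stubs, join links as in Lemma 3, and flip red pairs as in Lemma 4, for as long as possible. Each step decreases the number of stubs, with red ones counted twice. At the end no red stub remains, so the matching $M$ is perfect. Among any three stubs there are two of which neither hangs on the other, so at most two blue stubs remain.

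If none remains, we are done. Otherwise we have added at most $\lceil\mu(G)/2\rceil-1$ edges. It suffices to add two more so that no trap contains a remaining exit.

*One stub, at $u$.* Take $ww'\in M$ avoiding $u$, and add $uw$ and $uw'$. Then $u^0\to w^1$ and $u^0\to w'^1\to w^0$, so no trap contains $u^0$.

*Two stubs, at $u$ and $v$, with the one at $u$ looped.* Do the same, choosing $w=v$ unless $uv\in M$. Now $uv$ is an edge, so $v^0\to u^1\Rightarrow u^0$.

*Two stubs, at $u$ and $v$, neither looped.* As $n\ge6$, some $ww'\in M$ avoids both vertices. If $w^0$ is in no trap, add $uw'$ and $vw'$, so that both exits reach $w^0$. The case where $w'^0$ is in no trap is symmetric.

Otherwise each of $w^0,w'^0$ reaches an exit. If both reached $u^0$, then $u^1\Rightarrow w^1\to w'^0\Rightarrow u^0$, and the stub at $u$ would be looped. The same holds for $v$. So we may assume $w^0\Rightarrow u^0$ and $w'^0\Rightarrow v^0$. Adding $uw$ and $vw'$ gives the closed walk
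$$w^0\Rightarrow u^0\to w^1\to w'^0\Rightarrow v^0\to w'^1\to w^0,$$
which contains both exits and a complementary pair. □

## 5. AN EXACT ALGORITHM

We now prove the main theorem.

THEOREM 3. *For any graph, we can find a minimum equalizer, or determine that none exists, in polynomial time.*

By Theorems 1 and 2, it remains to decide whether $\lceil\mu(G)/2\rceil$ edges suffice. We do so by trying to create an anchor. A *witness* for a configuration is a set $L$ of disjoint links, together with a further disjoint link $\{t_1,t_2\}$ that is an anchor once $L$ has been joined. We show in turn that only polynomially many choices of $L$, of $M$, and of $m$ need to be examined.

### 5.1 Choosing the links

LEMMA 6. *If an adequate configuration with at most $\mu(G)+1$ stubs has a witness, then it has a witness with $|L|\le26$ such that joining $L$ preserves adequacy.*

PROOF. The relation $\sim$ refers to the configuration before any joining. A *lasso* of length $k\ge0$ for a stub $t$ not used by $L$ is a sequence
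$$t=b_0,\ a_1,b_1,\ \dots,\ a_k,b_k$$
together with an index $j\in\{0,\dots,k\}$. We require that the pairs $\{a_i,b_i\}$ are distinct links of $L$, that $b_{i-1}\sim a_i$ for all $i$, and that $b_k\sim b_j$. The first $j$ links form the *stem*, and the others form the *cycle*.

We claim that $t$ is looped after joining $L$ if and only if it has a lasso. A lasso gives a walk from $\mathrm{in}(t)$ along the stem, around the cycle, and back along the stem to $\mathrm{out}(t)$.

Conversely, take a directed path from $\mathrm{in}(t)$ to $\mathrm{out}(t)$ after joining. It uses no arc $u^0\to v^1$ with $uv$ in the matching, because such a node $v^1$ is not an exit and its only outgoing arc returns to $u^0$. So the only new arcs on the path are link arcs. They give a sequence $b_0,a_1,b_1,\dots,a_l,b_l,a_{l+1}$ with $b_0=a_{l+1}=t$ and $b_{i-1}\sim a_i$, in which no link occurs twice in the same direction. Truncating at the first $k$ with $a_{k+1}\in\{b_0,\dots,b_k\}$ gives a lasso. This proves the claim.

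Now choose a witness, and lassos for $t_1$ and $t_2$, with minimum total length. Remove from $L$ the links that lie on neither lasso. The exit of each stub in $L$ then lies on one of the two walks or on its mirror. So after joining $L$, it reaches $\mathrm{out}(t_1)$ or $\mathrm{out}(t_2)$. Every new trap is an old trap, so Lemma 2 shows that adequacy is preserved.

At most one pair of stubs shares both vertex and color, since two discards would leave an adequate vector of total less than $\mu(G)$. Set aside the at most two links that meet this pair. Classify each other link by

- its color,
- its role in each lasso (stem, cycle or absent), and
- whether the two directions agree, if it lies on both lassos.

There are $2(2+2+8)=24$ classes.

Suppose that $\{a,b\}$ and $\{a',b'\}$ are in the same class. Name their stubs so that each lasso containing them traverses them either as $(a,b),(a',b')$ or as $(b,a),(b',a')$, in some order. Replace them by $\{a,b'\}$ and $\{a',b\}$, which are again links. Each such lasso can now pass directly from the first stub of its earlier link to the second stub of its later link. Both links were in its stem or both were in its cycle, so the result is a shorter lasso. This contradicts minimality. Hence $|L|\le24+2$. □

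### 5.2 Choosing the matching

Let $X(M)$ denote the set of vertices exposed by $M$. In a fixed graph, *reachability in the digraph depends only on $X(M)$*. Indeed, if $X(M)=X(M')$, then each edge $uv\in M'\setminus M$ lies on an alternating cycle. The rest of that cycle gives $u^1\Rightarrow v^0$ in the digraph of $M$. Applying this after joining, we see that the existence of a witness for $(m,M)$ depends only on $m$ and $X(M)$.

LEMMA 7. *Let $(m,M^*)$ and $(m,M)$ be adequate configurations with $m(V)\le\mu(G)+1$. If the first has a witness, then so does some configuration $(m,M')$ with $|X(M')\triangle X(M)|\le110$.*

PROOF. By Lemma 6, $(m,M^*)$ has a witness $L,\{t_1,t_2\}$ involving at most 54 stubs. Consider the maximal paths of $M\triangle M^*$. Omit those with an end vertex that carries one of these stubs. If necessary, omit one more, so that the remaining family $\mathcal P$ has an even number of paths of even length. Let $M'$ be obtained from $M^*$ by switching along all paths of $\mathcal P$. Then $X(M')\triangle X(M)$ consists of the ends of the at most 55 omitted paths.

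In passing from $M^*$ to $M'$, one stub changes color at each end of a path of $\mathcal P$. We pair these stubs as follows. For a path of odd length, pair its two stubs. Group the paths of even length in twos, and in each group pair the two red stubs and the two blue stubs. The resulting set $L'$ consists of links in both configurations.

Joining $L\cup L'$ in the two configurations gives the same graph, with two matchings that expose the same vertices. The stubs $t_1,t_2$ are looped for the first matching, and therefore also for the second. □

### 5.3 Choosing the degrees

The next lemma lets us move the ends of an optimal solution within a zone.

LEMMA 8. *Let $F$ be a minimum equalizer, and let $S$ be an ordinary zone with $\deg_F(S)=m_0(S)$. Then some minimum equalizer has degree vector $m_0$ on $S$ and $\deg_F$ elsewhere.*

PROOF. This is trivial for an isolated vertex, so let $W=N(S)\ne\emptyset$. Let $Z$ and $Z^*$ be the subsets of $S$ on which $m_0$ and $\deg_F$ vanish, respectively. Both vectors have total $|S|-|W|+1$ on $S$, so both sets have at least $|W|-1$ elements. By (A2), each non-empty subset of either set has more neighbors than elements. Hence $|Z|=|Z^*|=|W|-1$, and both vectors take only the values 0 and 1 on $S$. By Hall's theorem, $Z$ can be matched onto $W-w$ for any $w\in W$. Note also that every vertex of $S$ has a neighbor in $W$.

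Take a bijection $\varphi:S\setminus Z^*\to S\setminus Z$ and extend it by the identity outside $S$. Put $F'=\varphi(F)$. It suffices to show that $G+F'$ is fair, since the minimality of $F$ then also gives $F'\cap E=\emptyset$.

A perfect matching of $G+F$ matches $Z^*$ onto $W-w$ for some $w$. If it matches $w$ to some $x\in S$ by an edge of $G$, match $\varphi(x)$ to a neighbor $w'\in W$, and match $Z$ onto $W-w'$. Otherwise match $Z$ onto $W-w$. In both cases, map the remaining matching edges by $\varphi$. Those that meet $S$ belong to $F$, so we obtain a perfect matching of $G+F'$.

Let $y$ be in the core of $G+F'$, and put $\alpha=\max_{w\in W}y(w)\le1$. Define
$$y^*(v)=\begin{cases}\alpha&\text{if }v\in W,\\ 1-\alpha&\text{if }v\in Z^*,\\ y(\varphi(v))&\text{otherwise.}\end{cases}$$
We have $y\ge1-\alpha$ on $S$, so $y^*$ satisfies the constraints of the edges of $G$ at $S$. Every other edge of $G+F$ is mapped by $\varphi$ to an edge of $G+F'$, and $y^*\ge y\circ\varphi$ outside $Z^*$. Thus $y^*$ is a cover of $G+F$.

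Matching $Z$ onto all of $W$ except a vertex of value $\alpha$ shows that
$$y(W\cup Z)\ge|Z|+\alpha=y^*(W\cup Z^*).$$
So $y^*(V)\le n/2$, and $y^*$ is the equal split because $G+F$ is fair. It follows that $y=1/2$ outside $W\cup Z$, that $y\le1/2$ on $W$, and that $y\ge1/2$ on $Z$.

Suppose that $S'=\{v:y(v)<1/2\}\subseteq W$ is non-empty. As in Proposition 1, it is independent and $p(S')\ge1$. Its neighbors in $G+F'$ have value above 1/2, so they lie in $Z$, which $F'$ avoids. Hence $\deg_F(S')=\deg_{F'}(S')=0$, contrary to Lemma 1. Therefore $y\ge1/2$ everywhere, and $y$ is the equal split. □

Call an adequate vector $m$ a *candidate* if
$$m(V)\le2\lceil\mu(G)/2\rceil\quad\text{and}\quad\sum_{v\in V}|m(v)-m_0(v)|\le7.$$

LEMMA 9. *If $\mu(G)>0$ and some equalizer has $\lceil\mu(G)/2\rceil$ edges, then there is a candidate $m$ such that some configuration $(m,M)$ has a witness.*

PROOF. We distinguish three cases.

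*Case 1: the special zone $U_W$ exists and $m_0(U_W)\ge2$.* The matching $M_0$ matches the $|W|-1$ members of $\mathcal Z$ in this zone onto $W-\infty$. So all stubs of $(m_0,M_0)$ in the zone are red.

Suppose that one of them, at $r$, is not looped. As in the proof of Theorem 2, the trap reachable from $r^0$ contains nodes $v^0$ only for $v\in B_1$, and nodes $v^1$ only for $v\in A$. By induction along walks, the latter vertices lie in $W$, and the former are $r$ or members of $\mathcal Z$ in the zone. This trap has no exit, contrary to Lemma 2. Hence $(m_0,M_0)$ has an anchor.

*Case 2: $\mu(G)$ is odd, and some ordinary zone $S$ with $m_0(S)\ge3$ has a vertex $x$ with $m_0(x)=1$ and at least two neighbors.* Here $S=U_W$ with $\infty\notin W$. Let $Z$ be the subset of $S$ on which $m_0$ vanishes.

The family $\mathcal Z+x$ can be matched into $A$. Indeed, a violation of Hall's condition would give a full set containing both $N(x)$ and $\infty$, contrary to the maximality of $W$. Extend this to a matching $M$ as in the construction of $M_0$. Then $M$ matches $Z+x$ onto $W$. The stub at $x$ is blue, and two other vertices $r,r'\in S$ carry red stubs.

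The set $\{v^0:v\in S\}\cup\{w^1:w\in W\}$ is a trap whose only exit is $x^0$. By Lemma 2, all its nodes reach $x^0$. Some neighbor of $x$ is matched to a vertex $z\in Z$, and so $x^0\Rightarrow z^0$. Add a blue stub at $z$, which gives a candidate. After joining the stubs at $r$ and $r'$, we have
$$z^1\Rightarrow x^1\Rightarrow r^1\to r'^0\Rightarrow x^0\Rightarrow z^0.$$
So the stubs at $x$ and $z$ form an anchor.

*Case 3: neither of the above.* Let $F$ be an equalizer with $\lceil\mu(G)/2\rceil$ edges. By (2), $\deg_F$ and $m_0$ have equal totals on each zone and on the set of vertices outside the zones, except for one extra unit when $\mu(G)$ is odd. By Lemma 8, we may assume that they agree on every ordinary zone without the extra unit.

We bound $\sum_v|\deg_F(v)-m_0(v)|$. The special zone contributes at most 2, or at most 3 if it has the extra unit. An extra unit outside the zones contributes 1. An ordinary zone $S$ with the extra unit contributes at most 5 if $m_0(S)\le2$. If $m_0(S)\ge3$, its vertices with $m_0=1$ have degree one in $G$, because Case 2 fails. Then $\deg_F\ge m_0$ on $S$ by (A2), and $S$ contributes 1. So $\deg_F$ is a candidate.

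Restrict a perfect matching of $G+F$ to $E$. In the resulting configuration, the edges of $F$ pair all the stubs into links. Join all but one of these links, say $\{t_1,t_2\}$. The result is adequate by Lemma 1.

Suppose that $t_1$ is not looped. The trap reachable from $\mathrm{in}(t_1)$ then contains $\mathrm{out}(t_2)$, and it contains neither $\mathrm{out}(t_1)$ nor $\mathrm{in}(t_2)$. It remains a trap after the last link is joined, which is impossible since $G+F$ is fair. So $t_1$ is looped, and by symmetry so is $t_2$. □

These lemmas give the following procedure.

**Algorithm for a minimum equalizer**

**Step 0.** Compute $m_0$. If $m_0=0$, return the empty set.

**Step 1.** List the candidates $m$. For each, find one matching $M$ that covers all vertices with $m=0$.

**Step 2.** For each such pair, list the sets $X\subseteq\{v:m(v)>0\}$ with $|X\triangle X(M)|\le110$ for which $G-X$ has a perfect matching. Find one such matching $M'$ for each $X$.

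**Step 3.** In each configuration $(m,M')$, try joining each set of at most 26 disjoint links. If some result is adequate and has an anchor, complete it by Lemma 5 and return all the added edges.

**Step 4.** If every trial fails, return the equalizer of Theorem 2.

PROOF OF THEOREM 3. Odd orders and $n\le4$ were handled in Section 2. There are polynomially many trials. Condition (A1) is a matching problem, and (A2) can then be tested by Lemma 2 with one search from each node.

An equalizer returned in Step 3 has at most $\lceil m(V)/2\rceil\le\lceil\mu(G)/2\rceil$ edges, so it is minimum. If an equalizer of that size exists, Lemmas 9, 7 and 6, applied in this order, show that some trial succeeds. Otherwise the equalizer returned in Step 4 is minimum. □

## 6. OTHER PAYOFFS

In this section the order of the graph is arbitrary.

### 6.1 Prescribed payoff

THEOREM 4. *Given a graph $G$ and a rational vector $y$, we can find in polynomial time a smallest edge set $F$ such that the core of $G+F$ is $\{y\}$, or determine that none exists.*

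Write $V_a=\{v:y(v)=a\}$. The next lemma splits the problem into two parts.

LEMMA 10. *The core of a graph $H$ is $\{y\}$ if and only if*

1. *$y$ is a cover of $H$ with values in $\{0,1/2,1\}$,*
2. *$V_{1/2}$ is empty or induces a fair graph, and*
3. *every non-empty $T\subseteq V_1$ has more than $|T|$ neighbors in $V_0$.*

PROOF. Suppose that the core is $\{y\}$. Moving all values outside $\{0,1/2,1\}$ toward 1/2 by the same small amount gives a core vector, so condition 1 holds. A maximum matching is therefore perfect on $V_{1/2}$. Since $N(V_{1/2})\subseteq V_1$, any core vector of $H[V_{1/2}]$ can be substituted into $y$, which gives condition 2. If $T$ violated condition 3, assigning 1/2 to $T$ and to its neighbors in $V_0$ would give another core vector.

Conversely, the three conditions give a matching of size $|V_1|+|V_{1/2}|/2=y(V)$, so $y$ is in the core. By Hall's theorem, this matching can be chosen to expose any given vertex of $V_0$. Hence every core vector is 0 on $V_0$, and so 1 on $V_1$. By condition 2, it is 1/2 elsewhere. □

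PROOF OF THEOREM 4. Check condition 1 for $G$. Only edges inside $V_{1/2}$ affect condition 2, and only edges between $V_0$ and $V_1$ affect condition 3. Both kinds preserve condition 1, so the two tasks are independent.

The first task is solved by Theorem 3. The second is vacuous if $V_1=\emptyset$, and otherwise it is feasible exactly when $|V_1|<|V_0|$. In that case, adding the fewest edges between $V_1$ and $V_0$ to achieve condition 3 is the unbalanced problem of Bérczi et al., which they solve in polynomial time [4, Theorem 1.3 and Lemma 3.2]. □

### 6.2 Hardness for an unspecified payoff

THEOREM 5. *It is **NP**-hard to find a smallest edge set $F$ such that the core of $G+F$ is a single point.*

PROOF. A *perfect code* is a set of vertices whose closed neighborhoods partition the vertex set. We reduce from the following problem, which is **NP**-complete [15].

**Input.** A 3-regular graph $Q$ with $k$ vertices.

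**Goal.** Decide whether $Q$ has a perfect code.

Form $G$ from $Q$ by attaching a new leaf $v'$ to each vertex $v$ and adding an isolated vertex $r$. The $k$ leaf edges form a maximum matching of $G+F$ for every $F$. Thus each core vector has $y(r)=0$ and $y(v)+y(v')=1$. We show that at most $k/4$ new edges suffice if and only if $Q$ has a perfect code.

Let $I$ be a perfect code, so that $|I|=k/4$. Add the edges $rv'$ for $v\in I$. A core vector must have $y(v')=1$ and $y(v)=0$ for $v\in I$. For every other vertex $w$ of $Q$, it must then have $y(w)=1$ and $y(w')=0$. This vector is a cover of total $k$, so it is the unique core vector.

Conversely, let the core of $G+F$ be $\{y\}$, with $|F|\le k/4$. Let $I$ be the set of vertices of $Q$ with value 0. Let $J$ be the set of vertices of $Q$ that are neither in $I$ nor adjacent to $I$ in $Q$. By Lemma 10, each vertex of $V_1$ has at least two neighbors in $V_0$, and each vertex of $V_{1/2}$ has at least two neighbors in $V_{1/2}$. This has three consequences.

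- For $v\in I$, the leaf $v'\in V_1$ needs a new edge to $V_0$.
- Each $v\in J\cap V_1$ needs a new edge to $V_0$.
- For $v\in J\cap V_{1/2}$, the leaf $v'$ needs a new edge inside $V_{1/2}$.

An edge meets at most one requirement of the first two kinds, or at most two of the third. Since $k\le4|I|+|J|$, we get
$$\frac k4\ \ge\ |F|\ \ge\ |I|+\frac{|J|}2\ \ge\ \frac k4+\frac{|J|}4.$$
So $J=\emptyset$ and $|I|=k/4$, which means that $I$ is a perfect code. □
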